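# Single module identification below the data-informativity threshold: the worst-case trade-off between excitation signals and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-based data-informativity conditions for one module in a linear dynamic network ask for $m+1$ external signals, where $m$ is the size of a set that disconnects the paths parallel to the module. This paper studies what can be achieved with far fewer signals. We consider stable networks with strictly proper modules and unknown noise correlation. The input and output of the module and the disconnecting set are measured and can be excited, and experiments can be repeated. Bounds are given on the network gain, the noise level and the decay of the target impulse response.

If excitation locations are drawn at random on the basis of earlier responses, any fixed expected $H_\infty$ error is reached with $O(m^\alpha)$ signals, for some $\alpha<1$. In acyclic networks where a path meets the disconnecting set at most $h$ times, $\alpha=1-1/h$ suffices, and this exponent is sharp in the worst case. For networks with gain at most $\gamma<1$, and a decay bound that is not too small, the trade-off is determined exactly. With $m^\alpha$ signals, $0<\alpha<1$, the minimax error over all topologies converges to $\gamma^{2+\lfloor 1/(1-\alpha)\rfloor}$ as $m\to\infty$, provided $1/(1-\alpha)$ is not an integer. In the same setting, $o(m)$ signals placed deterministically, or placed in advance, are asymptotically no better than one signal.

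## 1 Introduction

In a large interconnected system one often needs a model of a single link, and each actuator installed for that purpose has a cost. The theory of identification in dynamic networks [2] has therefore paid much attention to the number and location of the required signals. It provides rules for selecting measured nodes [3], methods that handle correlated disturbances [4], conditions for identifiability [5–8], and conditions for data-informativity [9,10].

For a single module, Van den Hof, Shi, Fonken, Ramaswamy, Hjalmarsson and Dankers [1] showed that the other modules in the predictor need not be estimated consistently. It suffices to excite the input of the target and a disconnecting set, which takes $m+1$ signals for a set of $m$ nodes. For single-output predictors their condition agrees with the condition for generic identifiability [7,8]. The count therefore cannot be lowered as long as the goal is exact recovery in a model set of unrestricted order.

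In a strongly interconnected network, $m$ can be comparable to the total number of nodes. The path conditions then report that every affordable experiment is uninformative. They do not say whether the resulting error has to be large. This leads to the question of the present paper: how many excitation signals does a *prescribed accuracy* require?

We study this question for strictly proper modules, unknown noise correlation and repeatable experiments, under the bounds on gain, noise and decay given in Section 3. There are three results.

- Any fixed accuracy can be reached with a number of signals that is sublinear in $m$. In acyclic networks, the worst-case exponent is set by how often a path can meet the disconnecting set (Theorem 4).
- If the network gain is at most $\gamma<1$ and the decay bound is not too small, the minimax error over all topologies is asymptotically a staircase. It takes the values $\gamma^3,\gamma^4,\gamma^5,\dots$, with steps at $m^{1/2},m^{2/3},m^{3/4},\dots$ signals. This is the main result (Theorem 7).
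- In that class, $o(m)$ signals improve on one signal only if their locations are both random and dependent on the data (Proposition 8).

Several tools come from query complexity. The exponents $1-1/h$ are familiar from the Forrelation problem [11]. Our sampling step and its variance calculation are those of Bravyi, Gosset, Grier and Schaeffer [12], with measurement noise added. A related iteration solves linear equations from sampled columns [13], and re-applying a measured response as an input is an established idea in experiment design [14]. Montanaro and Shao [15] connect Forrelation with polynomial approximation of functions of sparse Hermitian matrices.

The Forrelation lower bounds of [16,17] have the right exponent, but they concern an accuracy that is exponentially small in $h$. They would therefore not determine the height of the steps. Full-gap bounds for the two-fold problem appear in [18,19]. We prove a bound with asymptotically full gap for adaptive column queries and every $h\ge2$ (Proposition 3). Its proof uses Gaussian interpolation as in [16], a walk expansion in the manner of [20], and a martingale estimate in the spirit of [21].

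Section 2 gives an example and Section 3 the setup. Section 4 treats the estimation of powers of the network response. Sections 5 and 6 apply this to general stable networks and to small-gain networks. The longer proofs are in the Appendix.

## 2 A motivating example

Consider a noise-free network with $m=10^4$ paths parallel to the target module $gq^{-2}$:
$$
w_k=a_kq^{-1}w_i\quad(k=1,\dots,m),\qquad w_j=gq^{-2}w_i+\sum_k c_kq^{-1}w_k,
$$
where $\|a\|\le1$ and $\|c\|\le 1$. A pulse added to $w_i$ reveals $a$ and $g+c^Ta$. A pulse added to $w_k$ reveals $c_k$. In general, exact recovery of $g$ takes $10\,001$ signals.

Suppose that only 100 signals can be added to the one at $w_i$. A deterministic selection fails when $a=(1,\dots,1)^T/100$ and $c$ vanishes on the selected nodes, since $c^Ta$ can then be anywhere in $[-\sqrt{0.99},\sqrt{0.99}]$. A random selection made in advance fails when all the gain lies on one path, since some path is missed with probability at least $0.99$.

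Now measure $a$ first, and then draw 100 nodes independently with probabilities $a_k^2/\|a\|^2$. The average of the values $\|a\|^2c_k/a_k$ is unbiased for $c^Ta$ and has variance at most $1/100$. The root mean square error in $g$ is at most $0.1$, for every $a$ and $c$ and for every $m$.

The difficulty in general networks is that the parallel paths interact.

## 3 The modeling setup

We consider networks
$$
w(t)=G(q)w(t)+H(q)e(t)+r(t),\qquad T:=(I-G)^{-1},\tag{1}
$$
with $q$ the forward shift, under the following assumptions.

- $G$ is real rational, stable, strictly proper and hollow (zero on the diagonal), and $T$ is stable.
- A directed graph is known such that $G_{vu}=0$ unless $(u,v)$ is an edge. The modules on the edges are unknown and may be zero.
- $H$ is rational, monic, stable and stably invertible, with no known zero entries. The noise $e$ is white and Gaussian with zero mean and covariance $\Sigma\succeq0$.
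- The spectrum of $THe$ is bounded by $\nu I$, for a known $\nu\ge0$.

The target module is $G_{ji}=\sum_{t\ge1}g(t)q^{-t}$. Its order is not restricted, but we assume the decay bound
$$
\sum_{t\ge1}t\,|g(t)|\le\Lambda .\tag{2}
$$
Vector norms are Euclidean and matrix norms are spectral. We write $\|\cdot\|_\infty$ for the maximum of the norm over the unit circle.

**Definition 1.** A node set $\mathcal D$ with $i,j\notin\mathcal D$ is a *disconnecting set* if it meets every path from $i$ to $j$ other than the edge $(i,j)$. We write $m=|\mathcal D|$, $\mathcal S=\mathcal D\cup\{i,j\}$ and $n=m+2$.

A set that disconnects $w_i$ from the other in-neighbors of $w_j$, as used in [1], has this property once $j$ is removed from it. In our setting every noise source may have an unknown link to $w_j$, so no noise source counts as excitation in the path conditions of [1,7,8]. For a minimum disconnecting set, those conditions need at least $m+1$ signals $r$.

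**Definition 2.** A *design* is a finite sequence of runs, followed by a stable rational estimate $\hat G_{ji}$. In a run, a signal $r$ that is zero for $t<0$ is applied, and $w=Tr+THe$ is recorded on a finite interval. The disturbances in different runs are independent stationary realizations. Each $r$ may depend on the graph, on earlier records and on random numbers. The design *uses $s$ signals* if at most $s$ different nodes are ever excited.

Thus we count actuator locations, and we do not limit data length or amplitude. Expectations are taken over the noise and the random numbers, for a fixed network. Our designs measure only $w_{\mathcal S}$, while our lower bounds allow all nodes to be measured.

The following is the module invariance property of [3].

**Proposition 1.** $G_{ji}=-[T_{\mathcal{SS}}^{-1}]_{ji}$.

**Proof.** Let $\mathcal U$ be the complement of $\mathcal S$. Block inversion gives
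$$
T_{\mathcal{SS}}^{-1}=I-G_{\mathcal{SS}}-G_{\mathcal{SU}}(I-G_{\mathcal{UU}})^{-1}G_{\mathcal{US}}.
$$
Expanded in powers of $q^{-1}$, the $(j,i)$ entry of the last term is a sum over walks from $i$ to $j$ whose interior is nonempty and lies in $\mathcal U$. By Definition 1 there are no such walks. ∎

Exciting a node reveals a column of $T$. The task is therefore to estimate an entry of an inverse from a few columns.

## 4 Estimating powers of the network response

### 4.1 A replay experiment

Let $A=aT_{\mathcal{SS}}+a'I$, where $a$ and $a'$ are known constants such that $\|A\|_\infty\le1$. Fix integers $h\ge1$, $p\ge2$ and $1\le b\le n$, and a positive integer $N\ge a^2\nu np$.

A signal on the nodes $\mathcal S$ and the times $0,\dots,p-1$ is a vector $x\in\mathbb R^{np}$ with components $x_u\in\mathbb R^p$. Since $A$ is causal, it acts on these vectors by truncated convolution, with norm at most one.

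Let $x_0=\tilde x_0$ be a unit pulse at node $i$ and time $0$. For $k=0,\dots,h$, carry out two steps.

1. Apply $r=\tilde x_k$ in $N$ runs. With $\bar w$ the average record of $w_{\mathcal S}$, set $x_{k+1}=a\bar w+a'\tilde x_k$.
2. If $k<h$, draw $b$ nodes independently with probabilities $\pi_u=\|x_{k+1,u}\|^2/\|x_{k+1}\|^2$. If node $u$ is drawn $b_u\ge1$ times, set
$$
\tilde x_{k+1,u}=\frac{b_u}{b\,\pi_u}\,x_{k+1,u}.
$$
Set the other components to zero. If $x_{k+1}=0$, set $\tilde x_{k+1}=0$.

Each recorded response is thus played back into the network at a few nodes, which are selected according to their energy.

**Proposition 2.** The replay experiment uses $1+hb$ signals. For $1\le k\le h+1$ and every unit vector $y\in\mathbb R^{np}$,
$$
\mathbb E\,\langle y,x_k-A^kx_0\rangle^2\le\epsilon^2:=\frac{4h}{b}\Big(\frac{3n}{b}\Big)^{h-1}.\tag{3}
$$

**Proof.** See Appendix A. ∎

For a budget of $s$ signals, take $b=\min\{n,\lfloor(s-1)/h\rfloor\}$. Then, as $m\to\infty$,
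$$
s/m^{1-1/h}\to\infty\quad\Longrightarrow\quad\epsilon\to0.\tag{4}
$$

### 4.2 A matching lower bound

**Definition 3.** Consider layers $\mathcal V_0=\{i\}$, $\mathcal V_1,\dots,\mathcal V_h$ and $\mathcal V_{h+1}=\{j\}$. The *inner* layers $\mathcal V_1,\dots,\mathcal V_h$ have $K$ vertices each. A *chain matrix* is a real matrix $U$ in which $U_{vu}=0$ unless $u\in\mathcal V_k$ and $v\in\mathcal V_{k+1}$ for some $k$. Its *gain* is $\kappa(U)=[U^{h+1}]_{ji}$.

A *column rule* with budget $s$ reads column $i$ and at most $s$ other columns, chosen adaptively and possibly at random. It then returns an estimate $\hat\kappa$.

For $\|U\|\le1$ the estimate $\hat\kappa=0$ has error at most one. Below the exponent in (4), no rule is asymptotically better.

**Proposition 3.** Let $h\ge2$ and $0\le\alpha<1-1/h$. For column rules with budget $s\le K^\alpha$,
$$
\lim_{K\to\infty}\ \inf_{\text{rules}}\ \sup_{\|U\|\le1}\ \mathbb E\,|\hat\kappa-\kappa(U)|=1 .
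$$

**Proof.** See Appendix B. ∎

## 5 Path-based conditions for a prescribed accuracy

In this section the only gain assumption is $\|T-I\|_\infty\le\beta$, where $\beta>0$ may be large. Take $A=(T_{\mathcal{SS}}-I)/\beta$, which is strictly proper. Proposition 1 gives the identity of formal power series
$$
G_{ji}=-\sum_{k\ge1}(-\beta)^k[A^k]_{ji}.\tag{5}
$$
We estimate its coefficients by
$$
\hat g(t)=-\sum_{k=1}^{h+1}(-\beta)^kx_{k,j}(t),\qquad \hat G_{ji}=\sum_{t=1}^{p-1}\hat g(t)q^{-t}.\tag{6}
$$

**Definition 4.** An acyclic graph has *depth at most $h$* if every path from $i$ to $j$ contains at most $h$ nodes of $\mathcal D$.

**Theorem 4.** Consider the networks of Section 3 with $\|T-I\|_\infty\le\beta$. Let $B=\sum_{k=1}^{h+1}\beta^k$, and let $\epsilon$ be as in (3).

(a) For every graph, the estimate (6) with $p=h+2$ satisfies $\mathbb E|\hat g(t)-g(t)|\le B\epsilon$ for $t\le h+1$, and
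$$
\mathbb E\|\hat G_{ji}-G_{ji}\|_\infty\le(h+1)B\epsilon+\frac{\Lambda}{h+2}.
$$

(b) For every acyclic graph of depth at most $h$, and every $p\ge2$,
$$
\mathbb E\|\hat G_{ji}-G_{ji}\|_\infty\le pB\epsilon+\frac\Lambda p .
$$

(c) Let $h\ge2$, $0\le\alpha<1-1/h$ and $\Lambda\ge(h+1)\beta^{h+1}$. There is a sequence of acyclic graphs of depth at most $h$, with $|\mathcal D|=m\to\infty$, on which every design with at most $m^\alpha$ signals has worst-case expected error at least $\beta^{h+1}-o(1)$. This holds for the coefficient $g(h+1)$, and hence in the $H_\infty$ norm.

**Proof.** See Appendix C. ∎

The theorem has the following consequences.

- Fix an accuracy, and choose $h$ such that $\Lambda/(h+2)$ is smaller than it. By (a), $O(m^{1-1/h})$ signals reach this accuracy on every graph, with or without cycles.
- For depth one, the number of signals needed for a given accuracy does not depend on $m$.
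- Later coefficients are more expensive. For $t\ge3$, the worst-case exponent for estimating $g(t)$ to arbitrary accuracy is $1-1/(t-1)$.

## 6 The exact trade-off for small-gain networks

### 6.1 The minimax error

Fix $0<\gamma<1$, and consider the networks of Section 3 with $\|G\|_\infty\le\gamma$. Define
$$
\mathcal E(m,s)=\sup_{\text{graph},\,|\mathcal D|=m}\ \ \inf_{\text{designs using }s\text{ signals}}\ \ \sup_{\text{networks}}\ \mathbb E\|\hat G_{ji}-G_{ji}\|_\infty .
$$
The design may be tailored to the graph. To obtain the exact value, we replace (5) by an expansion around the center of the set of admissible responses.

**Proposition 5.** For an invertible complex matrix $X$,
$$
\|I-X^{-1}\|\le\gamma\iff\|(1-\gamma^2)X-I\|\le\gamma.\tag{7}
$$
Consequently $A=((1-\gamma^2)T_{\mathcal{SS}}-I)/\gamma$ satisfies $\|A\|_\infty\le1$, and for every $h\ge0$,
$$
\Big\|G_{ji}-\sum_{k=1}^{h+1}c_k[A^k]_{ji}\Big\|_\infty\le\gamma^{h+2}.\tag{8}
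$$
Here $c_k=-(1-\gamma^2)(-\gamma)^k$ for $k\le h$, and $c_{h+1}=-(-\gamma)^{h+1}$.

**Proof.** Both sides of (7) are equivalent to $(1-\gamma^2)X^*X-X-X^*+I\preceq0$. Applying (7) to $T$ and taking a principal submatrix gives $\|A\|_\infty\le1$. Hence $T_{\mathcal{SS}}=(I+\gamma A)/(1-\gamma^2)$ has a stable inverse. By (7) again, $\bar G=I-T_{\mathcal{SS}}^{-1}$ satisfies $\|\bar G\|_\infty\le\gamma$.

Direct multiplication gives $\bar G=\gamma^2I+\gamma A-\gamma A\bar G$. Repeated substitution yields
$$
\bar G=\gamma^2I+\sum_{k=1}^{h+1}c_kA^k+(-\gamma A)^{h+1}\bar G .
$$
The last term has norm at most $\gamma^{h+2}$, and $\bar G_{ji}=G_{ji}$ by Proposition 1. ∎

The polynomial in (8) is the classical best approximant of a function with one simple pole on the disk [22]. For the converse we need networks that attain its error and are also hollow and strictly proper. Their frequency dependence must not reveal additional columns.

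**Proposition 6.** Let $h\ge1$ and $m\ge2hK$. There is a constant $\Lambda_h$, depending only on $h$ and $\gamma$, with the following property. To each chain matrix $U$ with $h$ inner layers and $\|U\|\le1$ one can assign a hollow, stable, strictly proper $G$ on $m+2$ nodes such that:

1. $\|G\|_\infty\le\gamma$, and (2) holds with $\Lambda=\Lambda_h$;
2. $G_{ji}(1)=-(-\gamma)^{h+1}\kappa(U)$;
3. each column of $T$ is a fixed affine function of at most one column of $U$.

**Proof.** See Appendix D. ∎

**Theorem 7.** Consider the networks of Section 3 with $\|G\|_\infty\le\gamma<1$, and let $h\ge1$.

(a) Run the replay experiment with $A$ from Proposition 5, and set
$$
\hat G_{ji}=\sum_{t=1}^{p-1}\Big(1-\frac tp\Big)\sum_{k=1}^{h+1}c_k\,x_{k,j}(t)\,q^{-t}.
$$
Then, on every graph,
$$
\mathbb E\|\hat G_{ji}-G_{ji}\|_\infty\le\gamma^{h+2}+\frac\Lambda p+p\epsilon.\tag{9}
$$

(b) Let $\Lambda\ge\Lambda_{h+1}$. Suppose that $s=s(m)$ satisfies $s/m^{1-1/h}\to\infty$, and that $s\le m^\alpha$ for some $\alpha<1-1/(h+1)$. Then
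$$
\lim_{m\to\infty}\mathcal E(m,s)=\gamma^{h+2}.
$$
In particular, if $0<\alpha<1$, $1/(1-\alpha)$ is not an integer, and $\Lambda$ is large enough in terms of $\alpha$ and $\gamma$, then
$$
\lim_{m\to\infty}\mathcal E\big(m,\lfloor m^\alpha\rfloor\big)=\gamma^{\,2+\lfloor1/(1-\alpha)\rfloor}.\tag{10}
$$

**Proof.** See Appendix E. ∎

The first steps of the staircase are listed below. The last row follows from (4) and (9), applied for every $h$.

| Number of signals $s$ | Limit of $\mathcal E(m,s)$ |
|---|---|
| $s\to\infty$ and $s\le m^\alpha$, with $\alpha<1/2$ | $\gamma^3$ |
| $m^\alpha$, with $1/2<\alpha<2/3$ | $\gamma^4$ |
| $m^\alpha$, with $2/3<\alpha<3/4$ | $\gamma^5$ |
| any fixed positive fraction of $m$ | $0$ |

For example, increasing the budget from $\log m$ to $m^{0.49}$ does not change the limit. Increasing it to $m^{0.51}$ reduces the limit by exactly a factor $\gamma$.

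### 6.2 The role of randomization and adaptation

A design has *$k$ stages* if its runs form $k$ consecutive groups, and the nodes available to each group are selected before that group starts. At most $s$ nodes are selected in total. The replay experiment has $h+1$ stages. A design is *deterministic* if it uses no random numbers.

**Proposition 8.** Consider the setting of Theorem 7, with $1\le s=o(m)$.

(a) If $\Lambda\ge\Lambda_1$ and only deterministic designs are allowed, the minimax error converges to $\gamma^2$.

(b) If $\Lambda\ge\Lambda_k$ and only designs with $k$ stages are allowed, the minimax error is at least $\gamma^{k+1}-o(1)$.

(c) A single signal at $w_i$ gives a worst-case error of at most $\gamma^2$ plus an arbitrarily small amount.

**Proof.** See Appendix F. ∎

Part (b) with $k=1$ covers every allocation made in advance, whether random or not. For general $k$, it shows that the replay experiment reaches its limiting error in the least possible number of stages.

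### 6.3 Discussion

These results do not contradict the necessity of the path conditions for identifiability. Once the locations have been drawn, networks with quite different target modules may still fit the data. For any network fixed beforehand, however, a misleading draw is unlikely.

The saving concerns actuators. The replay experiment measures $m+2$ nodes and must be free to select any of them. In the presence of noise, it uses a number of runs proportional to $m$. The lower bounds, on the other hand, cannot be overcome with more data. Their proofs remain valid if the designer is given the exact columns of $T$ at the excited nodes and the exact noise spectrum.

**Remark 1.** Prior knowledge of the noise structure can reduce $m$, in the spirit of [1]. Suppose that the noise sources of a node set $\mathcal F$, with $i,j\notin\mathcal F$, are known to enter only nodes in $\mathcal F$. Suppose also that $\Sigma\succ0$ and that all nodes are measured. Infinite data determine the monic spectral factor $TH$, hence $T_{\cdot\mathcal F}H_{\mathcal{FF}}$, and hence $T_{\cdot\mathcal F}T_{\mathcal{FF}}^{-1}$. Every excited column can then be converted into a column of $T-T_{\cdot\mathcal F}T_{\mathcal{FF}}^{-1}T_{\mathcal F\cdot}$. Outside $\mathcal F$, this is the response of the network with $\mathcal F$ deleted. With infinite data, (9) therefore holds with $m$ replaced by $|\mathcal D\setminus\mathcal F|$.

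**Remark 2.** The lower bounds are worst-case statements on dense graphs. They do not give the minimax error of each individual topology, and they are not statements about generic module values. At a critical budget $s=\lfloor m^{1-1/h}\rfloor$ with $h\ge2$, the proofs only place the error asymptotically between $\gamma^{h+2}$ and $\gamma^{h+1}$.

## 7 Conclusions

The size $m$ of a disconnecting set governs how many signals are needed to recover a module exactly. Under the assumptions of Section 3 and a gain bound, any prescribed accuracy requires only a vanishing fraction of that number. For small-gain networks, the limiting worst-case error is given by (10) at every noncritical exponent. It is attained by replaying measured responses at randomly selected nodes. With $o(m)$ signals, neither the randomization nor the use of earlier data can be omitted.

## Appendix A. Proof of Proposition 2

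Node $i$ is excited first, and each of the $h$ sampling steps adds at most $b$ nodes.

Let $\tilde x$ be sampled from a given $x\ne0$. It is the average of $b$ independent vectors, each of which equals $x_u/\pi_u$, placed at node $u$, with probability $\pi_u$. Thus $\mathbb E\tilde x=x$. Summing over the nodes with $\pi_u>0$ gives
$$
\mathbb E\|\tilde x-x\|^2\le\frac1b\sum_u\frac{\|x_u\|^2}{\pi_u}\le\frac nb\|x\|^2,\tag{A.1}
$$
$$
\mathbb E\langle y,\tilde x-x\rangle^2\le\frac1b\sum_u\frac{\langle y_u,x_u\rangle^2}{\pi_u}\le\frac{\|y\|^2\|x\|^2}{b}.\tag{A.2}
$$

Step 1 gives $x_{k+1}=A\tilde x_k+\zeta_k$. The error $\zeta_k$ has mean zero and is independent of the past. Its covariance is at most $(a^2\nu/N)I\preceq I/(np)$. Hence $\mathbb E\|x_1\|^2\le2$, and by (A.1),
$$
\mathbb E\|x_{k+1}\|^2\le(1+n/b)\,\mathbb E\|x_k\|^2+1 .
$$
Since $b\le n$, induction gives $\mathbb E\|x_k\|^2\le2(3n/b)^{k-1}$.

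Now write
$$
x_k-A^kx_0=\sum_{l=1}^{k-1}A^{k-l}(\tilde x_l-x_l)+\sum_{l=0}^{k-1}A^{k-1-l}\zeta_l .
$$
In the order in which they are generated, these terms are martingale differences, so their variances add. By (A.2) and $\|A\|\le1$, the left side of (3) is at most
$$
\frac{2h}{b}\Big(\frac{3n}b\Big)^{h-1}+\frac{h+1}{np}\le\epsilon^2 .\qquad∎
$$

## Appendix B. Proof of Proposition 3

We use three standard facts. Here $\rho\ge2$ and $\|Q\|_\rho=(\mathbb E|Q|^\rho)^{1/\rho}$.

- **(F1)** Martingale differences satisfy $\mathbb E|\sum_{t=1}^s\Delta_t|^\rho\le c_\rho s^{\rho/2-1}\sum_t\mathbb E|\Delta_t|^\rho$. This is Burkholder's inequality [23] followed by Hölder's inequality.
- **(F2)** A polynomial $Q$ of degree at most $k$ in independent standard Gaussian variables satisfies $\|Q\|_\rho\le(\rho-1)^{k/2}\|Q\|_2$ [24].
- **(F3)** A standard Gaussian matrix with at most $K$ rows and $K$ columns has norm at most $3\sqrt K$, with probability at least $1-e^{-K/2}$ [25].

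### B.1 Sums over an adaptively selected set

**Lemma 9.** Let $(X_u)$ be finitely many independent random vectors. A rule reads at most $s$ of them, choosing each index from the values read so far. Let $\mathcal A$ be the set of indices read. For each index set $C$ of size $k$, let $Q_C\in L^\rho$ be a function of $(X_u)_{u\in C}$. Assume that $Q_C$ has mean zero in each $X_u$, $u\in C$, when the others are held fixed. Then
$$
\mathbb E\Big|\sum_{C\subseteq\mathcal A}Q_C\Big|^\rho\le k!\,c_\rho^k\,s^{k\rho/2}\sum_C\mathbb E|Q_C|^\rho .
$$

**Proof.** We use induction on $k$. The case $k=0$ is trivial.

Let $u_t$ be the index read at step $t$, and let $\mathcal A_t=\{u_1,\dots,u_t\}$. Put
$$
\Delta_t=\sum_{C:\ u_t\in C\subseteq\mathcal A_t}Q_C .
$$
After the rule stops, put $\Delta_t=0$ and keep $\mathcal A_t$ fixed. Given the earlier readings, $X_{u_t}$ has its original distribution. Hence the $\Delta_t$ are martingale differences, and their sum is $\sum_{C\subseteq\mathcal A}Q_C$. Moreover,
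$$
|\Delta_t|^\rho\le\sum_u\Big|\sum_{C\ni u,\ C\setminus\{u\}\subseteq\mathcal A_t}Q_C\Big|^\rho,
$$
because the inner sum for $u=u_t$ is $\Delta_t$.

Fix $u$ and condition on $X_u$. Then $\mathcal A_t\setminus\{u\}$ is selected by a rule that reads at most $s$ of the other vectors, so the induction hypothesis applies to the inner sum. Summing over $u$ counts each $C$ exactly $k$ times, which gives
$$
\mathbb E|\Delta_t|^\rho\le k!\,c_\rho^{k-1}s^{(k-1)\rho/2}\sum_C\mathbb E|Q_C|^\rho .
$$
Now apply (F1). ∎

### B.2 A random chain with a hidden sign

Fix $\eta>0$ such that $\kappa_0:=1-7(h+1)\eta>0$, and put $\theta=1/(\eta\sqrt K)$. Let $\sigma$ be a uniform sign. Give the inner vertices independent standard Gaussian values $\xi_u$, and set $\xi_i=\sqrt K$ and $\xi_j=\sigma\sqrt K$. For each edge $uv$ with $u\in\mathcal V_k$ and $v\in\mathcal V_{k+1}$, define
$$
Y_{uv}=\theta\xi_u\xi_v+W_{uv},\qquad U_{vu}=\frac{\eta\,Y_{uv}}{(1+4\eta)\sqrt K},
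$$
where the $W_{uv}$ are further independent standard Gaussian variables. Reading column $u$ reveals $Y$ on the edges from $u$ to the next higher layer.

Let $y_k=\xi_{\mathcal V_k}/\sqrt K$. The block of $U$ from layer $k$ to layer $k+1$ is
$$
U_k=\frac{y_{k+1}y_k^T+\eta W_k/\sqrt K}{1+4\eta}.
$$
Put $\hat y_k=y_k/\|y_k\|$. Since $\|y_k\|\to1$ in probability, (F3) shows that with probability tending to one, all blocks satisfy
$$
\|U_k\|\le1,\qquad\|U_k-\hat y_{k+1}\hat y_k^T\|\le7\eta .
$$
On this event, $\|U\|\le1$. The product of the $h+1$ rank-one matrices equals $\sigma$, so a telescoping sum also gives $\sigma\kappa(U)\ge\kappa_0$.

Extend a given rule to all chain matrices, returning zero whenever it has no result within its budget. Let $F$ be $\hat\kappa/\kappa_0$ clipped to $[-1,1]$. On the event above, $|\hat\kappa-\kappa(U)|\ge\kappa_0(1-\sigma F)$. The worst-case error over $\|U\|\le1$ is therefore at least $\kappa_0(1-\mathbb E[\sigma F])-o(1)$.

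Since $\eta$ can be arbitrarily small, it remains to prove that, uniformly over the rules,
$$
\mathbb E[F\mid\sigma=1]-\mathbb E[F\mid\sigma=-1]\to0.\tag{B.1}
$$
From now on we fix $\sigma$ and the random numbers of the rule. Then $F$ is a function of $Y$ with $|F|\le1$. Constants $c$ depend only on $h$, $\eta$ and $\alpha$, and we may assume $s\ge1$.

### B.3 Expansion in walks

For a vector $\mu$ indexed by the edges, let $f(\mu)=\mathbb EF(\mu+W)$. This function is smooth, with bounded derivatives of every order.

A *walk* $\mathbf v=(v_0,\dots,v_\ell)$ may traverse edges in either direction, and may repeat them. Let $\partial_{\mathbf v}$ differentiate once with respect to the edge variable of each step. Differentiating the Gaussian density gives
$$
\partial_{\mathbf v}f(\mu)=\mathbb E[F(\mu+W)\,\mathrm{He}_{\mathbf v}(W)],\qquad \mathrm{He}_{\mathbf v}(W)=\prod_e\mathrm{He}_{n_e}(W_e).\tag{B.2}
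$$
Here $n_e$ is the number of traversals of edge $e$, and $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$ for the standard Gaussian measure.

Let $k_0=\lceil h/2\rceil$, and call the edges between $\mathcal V_{k_0}$ and $\mathcal V_{k_0+1}$ the *middle edges*. Both layers are inner because $h\ge2$. For $0\le\tau\le1$, put $\theta_{uv}=\tau\theta$ on the middle edges and $\theta_{uv}=\theta$ elsewhere. Define
$$
\mu^\tau_{uv}=\theta_{uv}\xi_u\xi_v,\qquad J_\sigma(\tau)=\mathbb Ef(\mu^\tau).
$$
Then $J_\sigma(1)=\mathbb E[F\mid\sigma]$. Reversing the signs of all $\xi_u$ above layer $k_0$, including $\xi_j$, leaves $\mu^0$ unchanged. Hence $J_1(0)=J_{-1}(0)$, and (B.1) follows if $J'_\sigma(\tau)\to0$ uniformly.

Define $I(\mathbf v)=\mathbb E[\xi_{v_0}\xi_{v_\ell}\,\partial_{\mathbf v}f(\mu^\tau)]$. Then
$$
J'_\sigma(\tau)=\theta\sum_{u\in\mathcal V_{k_0},\,v\in\mathcal V_{k_0+1}}I(u,v).\tag{B.3}
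$$
If $v_\ell$ is inner, Gaussian integration by parts in $\xi_{v_\ell}$ gives
$$
I(\mathbf v)=\mathbf 1_{\{v_0=v_\ell\}}\,\mathbb E[\partial_{\mathbf v}f(\mu^\tau)]+\sum_{u\text{ adjacent to }v_\ell}\theta_{v_\ell u}\,I(v_0,\dots,v_\ell,u).\tag{B.4}
$$
The same identity holds at the other end of the walk.

Starting from (B.3), apply (B.4) at the right end until that end is $i$ or $j$. Then do the same at the left end. Stop in any case when the length reaches $2h+2$. These decisions depend only on the *profile* of the walk, by which we mean its sequence of layers.

It follows that $J'_\sigma(\tau)$ is a sum of at most $c$ terms. Each is a power of $\tau$ times
$$
\Theta=\theta^\ell\sum_{\mathbf v}\mathbb E[z_{\mathbf v}\,\partial_{\mathbf v}f(\mu^\tau)],\qquad \ell\le2h+2.\tag{B.5}
$$
The sum runs over all walks of one profile, or over all closed walks of one profile. Only end vertices can be $i$ or $j$. There are three types of terms:

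1. closed walks on inner vertices, with $z_{\mathbf v}=1$;
2. walks with both ends in $\{i,j\}$ that contain a middle edge, with $z_{\mathbf v}=\xi_{v_0}\xi_{v_\ell}$;
3. walks of length $2h+2$, with $z_{\mathbf v}=\xi_{v_0}\xi_{v_\ell}$.

For type 1 we identify positions $0$ and $\ell$. A walk then has $\ell+\chi$ positions, where $\chi=0$ for type 1 and $\chi=1$ otherwise.

Call a position *low* if its vertex is inner and a neighboring position of the walk lies one layer higher. The number $\lambda$ of low positions depends only on the profile. We claim that
$$
\lambda\ge1\ \text{ for type 1},\qquad\lambda\ge h\ \text{ for types 2 and 3}.\tag{B.6}
$$
For type 1, any position in the lowest visited layer is low. For type 3, each of the $2h$ steps other than the first and the last has a low position as its lower end, and a position belongs to at most two steps. For type 2 there are three cases.

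- A walk between $i$ and $j$ has a low position in each of the $h$ inner layers.
- A walk from $i$ to $i$ reaches layer $k_0+1$. It has a low position in each of the layers $1,\dots,k_0$, both before and after that visit. Thus $\lambda\ge2k_0\ge h$.
- A walk from $j$ to $j$ reaches layer $k_0$. It has two low positions in each of the layers $k_0+1,\dots,h$, and one in layer $k_0$. Thus $\lambda\ge2(h-k_0)+1\ge h$.

### B.4 Bounding the terms

Choose $\rho\ge2$ so large that $\alpha+2/\rho-1=-(1+\delta)/h$ with $\delta>0$.

Fix a term (B.5). Let $C(\mathbf v)$ be the set of vertices at the low positions of $\mathbf v$, and put
$$
Q_C=\sum_{\mathbf v:\,C(\mathbf v)=C}z_{\mathbf v}\,\mathrm{He}_{\mathbf v}(W).
$$
By (B.2), $\Theta=\theta^\ell\sum_C\mathbb E[FQ_C]$, where $F$ is evaluated at $\mu^\tau+W$. Only sets with $1\le|C|\le\lambda$ occur.

We first bound $Q_C$. Hermite products with different edge multiplicities are orthogonal, and at most $c$ walks share the same multiplicities. Since $\xi$ is independent of $W$,
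$$
\|Q_C\|_2^2\le c\sum_{\mathbf v:\,C(\mathbf v)=C}\mathbb Ez_{\mathbf v}^2 .
$$
Given $C$, the low positions can be filled in at most $\lambda^\lambda$ ways. Each of the other $\ell+\chi-\lambda$ positions contributes a factor of at most $K$. Indeed, an inner position has $K$ choices, while a position at $i$ or $j$ has one choice and contributes $K$ to $z_{\mathbf v}^2$. Inner end vertices contribute bounded Gaussian moments. As $Q_C$ is a polynomial of degree at most $\ell+2$ in the Gaussian variables, (F2) gives
$$
\|Q_C\|_\rho\le cK^{(\ell+\chi-\lambda)/2}.\tag{B.7}
$$

Next, condition on $\xi$ and on column $i$. For an inner vertex $u$, let $X_u$ collect the variables $W$ on the edges from $u$ to the next higher layer. The $X_u$ are independent, and reading column $u$ is equivalent to reading $X_u$. The function $Q_C$ depends only on the $X_u$ with $u\in C$. It has mean zero in each of them, since every summand contains a Hermite polynomial of positive degree in an entry of $X_u$.

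Let $\mathcal A$ be the set of inner columns read. For a fixed set $\mathcal A_0$, the variable $F\mathbf 1_{\{\mathcal A=\mathcal A_0\}}$ depends only on $(X_u)_{u\in\mathcal A_0}$. It is therefore orthogonal to $Q_C$ unless $C\subseteq\mathcal A_0$. Hence
$$
\Theta=\theta^\ell\,\mathbb E\Big[F\sum_{C\subseteq\mathcal A}Q_C\Big].
$$
Apply Lemma 9 conditionally, for each size of $C$, and then average over the conditioning. There are at most $cK^\lambda$ sets $C$. Using $|F|\le1$, (B.7) and $s\le K^\alpha$, we obtain
$$
|\Theta|\le c\,K^{-\ell/2}\,s^{\lambda/2}\,K^{\lambda/\rho}\,K^{(\ell+\chi-\lambda)/2}\le c\,K^{\chi/2-\lambda(1+\delta)/(2h)}.
$$
By (B.6), this is at most $cK^{-1/(2h)}$ for type 1, and at most $cK^{-\delta/2}$ for types 2 and 3. This proves (B.1). ∎

## Appendix C. Proof of Theorem 4

(a) Since $A$ is strictly proper, the terms of (5) with $k>t$ do not contribute to $g(t)$. For $t\le h+1$, Proposition 2 therefore gives $\mathbb E|\hat g(t)-g(t)|\le B\epsilon$. By (2), $\sum_{t\ge p}|g(t)|\le\Lambda/p$. The claim follows because the $H_\infty$ norm is at most the sum of the absolute values of the coefficients.

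(b) If $[A^k]_{ji}\ne0$, there is a walk from $i$ to $j$ with at least $k-1$ interior visits to $\mathcal S$. In an acyclic graph this walk is a path, and the visits are to distinct nodes of $\mathcal D$. Thus (5) ends at $k=h+1$. The bound $B\epsilon$ then holds for all $t<p$, and the tail is bounded as in (a).

(c) Let $K=\lfloor m/h\rfloor$. Take the layers of Definition 3, add the remaining $m-hK$ nodes to the first inner layer, and include every edge from a lower layer to a higher one. This graph is acyclic of depth $h$, and the $m$ inner nodes form its only disconnecting set.

For a chain matrix with $\|U\|\le1$, padded with zeros, set
$$
T=I+\beta q^{-1}U,\qquad G=I-T^{-1}=-\sum_{k=1}^{h+1}(-\beta q^{-1}U)^k,\qquad H=I-G,\qquad\Sigma=\nu I .
$$
Then $G_{ji}=-(-\beta)^{h+1}\kappa(U)q^{-(h+1)}$, and all the assumptions hold.

The records are $w=Tr+e$, and the distribution of $e$ does not depend on $U$. A run can therefore be simulated from the columns of $U$ at the excited nodes. Every design with $s$ signals thus yields a column rule with budget $s$, which estimates $\kappa(U)$ by $-(-\beta)^{-(h+1)}\hat g(h+1)$.

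Choose $\alpha'$ with $\alpha<\alpha'<1-1/h$. For large $m$ we have $m^\alpha\le K^{\alpha'}$, and Proposition 3 gives the claim. ∎

## Appendix D. Proof of Proposition 6

Define the stable filters
$$
\phi(q)=-\gamma\Big(\frac{1-q^{-1}}{1-\gamma q^{-1}}\Big)^2,\qquad\psi(q)=q^{-1}\Big(\frac{1-\gamma}{1-\gamma q^{-1}}\Big)^2 .
$$
They satisfy $\phi(\infty)=-\gamma$, $\psi(\infty)=0$, $\phi(1)=0$ and $\psi(1)=1$. On the unit circle,
$$
|1-\gamma z^{-1}|^2=(1-\gamma)^2+\gamma|1-z^{-1}|^2,
$$
so that $|\phi|+|\psi|=1$ there.

Let $\Pi$ be the coordinate projection onto the inner vertices, and let $\Gamma=\Pi+\sqrt{1-\gamma^2}\,(I-\Pi)$. Put
$$
Z=-\gamma(I-\Pi)+\Gamma(\phi\Pi+\psi U)\Gamma .
$$

We first show that $\|Z\|_\infty\le1$. Fix a point of the unit circle and a vector $x$, and let $y=(\phi\Pi+\psi U)\Gamma x$. Row $i$ and column $j$ of $\phi\Pi+\psi U$ vanish, and the norm of this matrix is at most one. Hence
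$$
y_i=0,\qquad\|y\|^2\le(1-\gamma^2)|x_i|^2+\|\Pi x\|^2 .
$$
By the Cauchy–Schwarz inequality,
$$
\|Zx\|^2=\gamma^2|x_i|^2+\|\Pi y\|^2+\big|\sqrt{1-\gamma^2}\,y_j-\gamma x_j\big|^2\le\gamma^2|x_i|^2+\|y\|^2+|x_j|^2\le\|x\|^2 .
$$

Now let $T_c=(I+\gamma Z)/(1-\gamma^2)$ and $G_c=I-T_c^{-1}$. Both are stable, and $\|G_c\|_\infty\le\gamma$ by (7). Since $Z(\infty)=-\gamma I$, the matrix $G_c$ is strictly proper.

The matrix $I+\gamma Z$ is block bidiagonal. Its diagonal entries are $1-\gamma^2$ at $i$ and $j$, and $1+\gamma\phi$ at the inner vertices. Inverting it gives
$$
[G_c]_{ji}=-\frac{(-\gamma\psi)^{h+1}}{(1+\gamma\phi)^h}\,\kappa(U).\tag{D.1}
$$
The filter that multiplies $\kappa(U)$ is stable and depends only on $h$ and $\gamma$. Let $\Lambda_h$ be the value of the sum in (2) for this filter.

The diagonal entries of $G_c$ vanish at $i$ and $j$. At the inner vertices they equal $d=\gamma(\gamma+\phi)/(1+\gamma\phi)$, which is stable and strictly proper, with $\|d\|_\infty\le\gamma$.

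To remove these diagonal entries, replace every inner vertex $u$ by two nodes $u'$ and $u''$. Write $\mathbf e_u$ for the coordinate vectors. Let $R$ map $\mathbf e_u$ to $(\mathbf e_{u'}+\mathbf e_{u''})/\sqrt2$ for inner $u$, and let it fix $\mathbf e_i$ and $\mathbf e_j$. Let $R_\perp$ have the columns $(\mathbf e_{u'}-\mathbf e_{u''})/\sqrt2$. The matrix $[R\ \ R_\perp]$ is orthogonal. Define
$$
G=RG_cR^T-d\,R_\perp R_\perp^T,\qquad\text{so that}\qquad T=RT_cR^T+\frac{1}{1+d}R_\perp R_\perp^T .
$$
The diagonal entry of $G$ at $u'$ or $u''$ is $d/2-d/2=0$, so $G$ is hollow. It is also stable and strictly proper, with $\|G\|_\infty\le\gamma$ and $G_{ji}=[G_c]_{ji}$. Properties 1 and 2 now follow from (D.1) and $|\kappa(U)|\le1$.

The columns of $T$ at $u'$ and $u''$ are affine in column $u$ of $U$. Column $i$ of $T$ is affine in column $i$ of $U$, and column $j$ does not depend on $U$. This is property 3. Finally, add $m-2hK$ nodes with zero modules. ∎

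## Appendix E. Proof of Theorem 7

(a) Let $P=\sum_{k=1}^{h+1}c_k[A^k]_{ji}$. It is strictly proper because $A(\infty)$ is diagonal.

Let $\mathcal K_p$ multiply the coefficient of $q^{-t}$ by $\max\{1-t/p,0\}$. This is convolution with the Fejér kernel, so it does not increase the $H_\infty$ norm. By (8) and (2),
$$
\|\mathcal K_pP-G_{ji}\|_\infty\le\|P-G_{ji}\|_\infty+\|\mathcal K_pG_{ji}-G_{ji}\|_\infty\le\gamma^{h+2}+\Lambda/p .
$$
Since $\sum_k|c_k|\le\gamma+\gamma^2\le2$, Proposition 2 gives
$$
\mathbb E\|\hat G_{ji}-\mathcal K_pP\|_\infty\le2\epsilon\sum_{t=1}^{p-1}(1-t/p)\le p\epsilon .
$$
Adding the two bounds proves (9).

(b) By (4) and (9), $\limsup\mathcal E(m,s)\le\gamma^{h+2}+\Lambda/p$ for every $p$. This gives the upper bound.

For the lower bound, take the complete directed graph on $m+2$ nodes. Apply Proposition 6 with $h+1$ inner layers and $K=\lfloor m/(2h+2)\rfloor$, and set $H=I-G$ and $\Sigma=\nu I$. These networks are admissible because $\Lambda\ge\Lambda_{h+1}$.

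The records are again $w=Tr+e$. By property 3, a design with $s$ signals yields a column rule with budget $s$. Let this rule return $\hat\kappa=-(-\gamma)^{-(h+2)}\hat G_{ji}(1)$. By property 2,
$$
\|\hat G_{ji}-G_{ji}\|_\infty\ge\gamma^{h+2}\,|\hat\kappa-\kappa(U)| .
$$
Choose $\alpha'$ with $\alpha<\alpha'<1-1/(h+1)$. For large $m$ we have $s\le K^{\alpha'}$. Proposition 3, applied with $h+1$ layers, gives $\liminf\mathcal E(m,s)\ge\gamma^{h+2}$.

Formula (10) is the case $h=\lfloor1/(1-\alpha)\rfloor$. ∎

## Appendix F. Proof of Proposition 8

(c) Use (8) with $h=0$, and repeat the proof of Theorem 7(a). Only node $i$ is excited and no nodes are sampled. The error is at most $\gamma^2+\Lambda/p$ plus a noise term, which tends to zero uniformly as $N\to\infty$. This also proves the upper bound in (a).

For the lower bounds we use the complete graph and the networks of Proposition 6, with $\Sigma=0$.

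(a) Take one inner layer with $K=\lfloor m/2\rfloor$, and let $U_{ui}=1/\sqrt K$ for all inner $u$. Run the design with row $j$ of $U$ equal to zero. At least $K-s$ inner vertices have neither of their two copies excited.

Set $U_{ju}=\sigma/\sqrt K$ on these vertices, with $\sigma=\pm1$. Then $\|U\|\le1$ and $\sigma\kappa(U)\ge1-s/K$. The excited columns are unchanged, so the design produces the same estimate for both signs. For one of them, its error is at least $\gamma^2(1-s/K)$.

(b) Take $k$ inner layers with $K=\lfloor m/(2k)\rfloor$. Choose independent uniform vertices $u_l\in\mathcal V_l$ and a uniform sign $\sigma$. Let $U$ have entries $1$ along the path $i\to u_1\to\dots\to u_k$, the entry $\sigma$ on $u_k\to j$, and zeros elsewhere. Then $\|U\|=1$ and $\kappa(U)=\sigma$.

Compare the true experiment with a reference experiment that uses the same random numbers. In stage $l$ of the reference experiment, all columns of $U$ other than $i,u_1,\dots,u_{l-1}$ are replaced by zero.

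In the reference experiment, the nodes selected for stages $1,\dots,l$ depend only on $u_1,\dots,u_{l-1}$ and the random numbers. They therefore include a copy of $u_l$ with probability at most $s/K$. If this occurs for no $l$, then no altered column is ever excited, and the two experiments coincide.

This event and the reference estimate are independent of $\sigma$. Averaging over the sign, the expected error is at least $\gamma^{k+1}(1-ks/K)$. ∎

## References

[1] P.M.J. Van den Hof, S. Shi, S.J.M. Fonken, K.R. Ramaswamy, H. Hjalmarsson and A.G. Dankers. Data-informativity conditions for structured linear systems with implications for dynamic networks. arXiv:2409.03883.

[2] P.M.J. Van den Hof, A. Dankers, P.S.C. Heuberger and X. Bombois. Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates. *Automatica*, 49, 2013.

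[3] A. Dankers, P.M.J. Van den Hof, X. Bombois and P.S.C. Heuberger. Identification of dynamic models in complex networks with prediction error methods: predictor input selection. *IEEE Trans. Automatic Control*, 61, 2016.

[4] K.R. Ramaswamy and P.M.J. Van den Hof. A local direct method for module identification in dynamic networks with correlated noise. *IEEE Trans. Automatic Control*, 66, 2021.

[5] H.H.M. Weerts, P.M.J. Van den Hof and A.G. Dankers. Identifiability of linear dynamic networks. *Automatica*, 89, 2018.

[6] J.M. Hendrickx, M. Gevers and A.S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Automatic Control*, 64, 2019.

[7] S. Shi, X. Cheng and P.M.J. Van den Hof. Generic identifiability of subnetworks in a linear dynamic network: the full measurement case. *Automatica*, 137, 2022.

[8] S. Shi, X. Cheng and P.M.J. Van den Hof. Single module identifiability in linear dynamic networks with partial excitation and measurement. *IEEE Trans. Automatic Control*, 68, 2023.

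[9] X. Bombois, K. Colin, P.M.J. Van den Hof and H. Hjalmarsson. On the informativity of direct identification experiments in dynamical networks. *Automatica*, 148, 2023.

[10] A. Hansson, J.V. Galvão da Mata and M.S. Andersen. Informativity and identifiability for identification of networks of dynamical systems. arXiv:2602.20107.

[11] S. Aaronson and A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. *SIAM J. Computing*, 47, 2018.

[12] S. Bravyi, D. Gosset, D. Grier and L. Schaeffer. Classical algorithms for Forrelation. arXiv:2102.06963.

[13] J. Weare and R.J. Webber. Randomly sparsified Richardson iteration: a dimension-independent sparse linear solver. arXiv:2309.17270.

[14] B. Wahlberg, M. Barenthin Syberg and H. Hjalmarsson. Non-parametric methods for $L_2$-gain estimation using iterative experiments. *Automatica*, 46, 2010.

[15] A. Montanaro and C. Shao. Quantum and classical query complexities of functions of matrices. arXiv:2311.06999.

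[16] N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *Proc. STOC*, 2021.

[17] A.A. Sherstov, A.A. Storozhenko and P. Wu. An optimal separation of randomized and quantum query complexity. *Proc. STOC*, 2021.

[18] U. Girish and R. Servedio. Forrelation is extremally hard. *Proc. ITCS*, 2026.

[19] C.L. Canonne, K. Chen and J. Mestre. The quantumly fast and the classically Forrious. arXiv:2602.07503.

[20] D. Brydges, J. Fröhlich and T. Spencer. The random walk representation of classical spin systems and correlation inequalities. *Comm. Mathematical Physics*, 83, 1982.

[21] U. Girish, A. Tal and K. Wu. Fourier growth of parity decision trees. *Proc. CCC*, 2021.

[22] T.J. Rivlin. Some explicit polynomial approximations in the complex domain. *Bull. American Mathematical Society*, 73, 1967.

[23] D.L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1, 1973.

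[24] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[25] K.R. Davidson and S.J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. Elsevier, 2001.
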